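# The distribution of a linear predictor after model selection: A short proof of the uniform approximation theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Leeb (2006) showed that estimating the error variance in a model selection step has an asymptotically negligible effect on the distribution of the resulting linear predictor, in total variation and uniformly in the parameters. We prove this theorem in a few lines, using no formula for either distribution, and obtain an explicit bound of optimal order. We then derive the large-sample limits of these distributions along parameter sequences by dominated convergence.

## 1. Introduction

Consider a normal linear regression model in which a submodel is chosen by a sequence of 'general-to-specific' $t$-tests and then fitted by least squares. Let $G_{n,\theta,\sigma}$ be the distribution of a linear function of the resulting estimator, centered and scaled. Let $G^*_{n,\theta,\sigma}$ be its counterpart when the tests use the true error variance. The main theorem of Leeb [2], Theorem 4.2 there, states that the total variation distance between these distributions tends to zero uniformly in $\theta$ and $\sigma$, and that the same holds for the differences of the model selection probabilities. Proposition 5.1 of [2] builds on this theorem to find the limits of both distributions along sequences of parameters. We give self-contained proofs of both results.

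In [2], the theorem is proved one candidate model at a time. Formulas for the conditional distributions and a transformation lemma, both from Leeb [1], reduce the claim to Lemma 5.1 of Leeb and Pötscher [3], which supplies the actual approximation. The smallest model needs a separate argument. The proof of the proposition rests on the limit theory for conditional distributions in [1]. A related approximation result, for single coordinates of thresholding estimators, is given in Section 6.2 of Pötscher and Schneider [7].

Our proof compares the two estimators on the same sample. They coincide unless one of the known-variance test statistics falls, in absolute value, between its critical value $c$ and $c\hat\sigma/\sigma$. This interval is short, and the statistic has a density bounded by one whatever the parameters are. The theorem needs nothing more. For the limit distributions, we work with the fitted coefficients of each candidate model before the linear function is applied. These have a density, so that degenerate and non-degenerate limits can be treated together. This also shows exactly when the convergence holds in total variation.

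The tools are not new. Bounding a total variation distance by a probability of disagreement is the classical coupling inequality; see Lindvall [5]. Leeb and Pötscher [4, Section 3] compare selection events to transfer results from one model selector to another. Conditioning on $\hat\sigma$, and the independence behind Lemma 3.1 below, are used in [1, 3] to derive finite-sample formulas. Pötscher [6, Theorem 8] passes from convergence of densities to convergence in total variation for a model averaging estimator.

Section 2 fixes the notation, and Section 3 describes the finite-sample distributions. The approximation theorem is in Section 4; its proof does not use Section 3. Section 5 treats the large-sample limits. The proofs are collected in the appendices.

## 2. The model and estimators

The setting is that of [2]. Let
$$
Y=X\theta+u,\qquad u\sim N(0,\sigma^2I_n),
$$
where $\theta\in\mathbb R^P$, $\sigma>0$, $n>P\ge1$, and $X$ is a non-random $n\times P$ matrix of rank $P$. Put $Q_n=X'X/n$. In Section 5, and only there, we assume that $Q_n$ converges to a positive definite matrix $Q$.

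For a matrix $D$, write $D[p]$ for its first $p$ columns and $D[\neg p]$ for the remaining ones. For a vector $x$, the symbols $x[p]$ and $x[\neg p]$ split the coordinates in the same way. The first $p$ rows of $Q_n$ consist of the $p\times p$ block $Q_n[p:p]$ and the remaining block $Q_n[p:\neg p]$.

The least-squares estimator $\tilde\theta(p)\in\mathbb R^P$ in the model of order $p$ has $(X[p]'X[p])^{-1}X[p]'Y$ as its first $p$ coordinates and zeros elsewhere; in particular, $\tilde\theta(0)=0$. For $p\ge1$, let $\Sigma_{n,p}=Q_n[p:p]^{-1}$, and let $\xi_{n,p}$ be the positive square root of the last diagonal entry of $\Sigma_{n,p}$. Define $T_0^*=0$ and
$$
T_p^*=\frac{\sqrt n\,\tilde\theta_p(p)}{\sigma\xi_{n,p}},\qquad
\hat\sigma^2=\frac{\|Y-X\tilde\theta(P)\|^2}{n-P},\qquad
S=\frac{\hat\sigma}{\sigma}.
$$
The $t$-statistics used for model selection are $T_p^*/S$.

Fix a minimal order $\mathcal O$ with $0\le\mathcal O<P$ and critical values $c_p\in(0,\infty)$ for $\mathcal O<p\le P$, and set $c_{\mathcal O}=0$. The orders selected with estimated and with known variance are
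$$
\hat p=\max\{p:|T_p^*|\ge c_pS\},\qquad
\hat p^*=\max\{p:|T_p^*|\ge c_p\},
\tag{2.1}
$$
where $p$ ranges over $\mathcal O,\dots,P$. The post-model-selection estimators are $\tilde\theta=\tilde\theta(\hat p)$ and $\tilde\theta^*=\tilde\theta(\hat p^*)$.

Let $A$ be a fixed $k\times P$ matrix of rank $k$. For Borel sets $B\subseteq\mathbb R^k$, put
$$
\begin{aligned}
G_{n,\theta,\sigma}(B)&=P_{n,\theta,\sigma}\big(\sqrt nA(\tilde\theta-\theta)\in B\big),\\
H_{n,p}(B)&=P_{n,\theta,\sigma}\big(\sqrt nA(\tilde\theta-\theta)\in B,\ \hat p=p\big),\\
\pi_{n,\theta,\sigma}(p)&=P_{n,\theta,\sigma}(\hat p=p).
\end{aligned}
$$
Thus $G_{n,\theta,\sigma}=\sum_pH_{n,p}$, and $H_{n,p}$ is the weighted conditional distribution written $G_{n,\theta,\sigma}(\cdot|p)\pi_{n,\theta,\sigma}(p)$ in [2]. Starred versions of these quantities are defined from $(\hat p^*,\tilde\theta^*)$.

We use the same symbol for a finite measure and its cumulative distribution function (cdf), and we set $\|\mu-\mu'\|_{TV}=\sup_B|\mu(B)-\mu'(B)|$. The other customary normalization of this distance is at most twice as large.

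Two textbook facts about the normal linear model will be used. Both hold for all $\theta$ and $\sigma$.

**(F1)** For $p\ge1$, the vector $\sqrt n\,\tilde\theta(p)[p]$ is Gaussian with covariance matrix $\sigma^2\Sigma_{n,p}$. In particular, $T_p^*$ is Gaussian with variance one.

**(F2)** The variable $(n-P)S^2$ is chi-square distributed with $n-P$ degrees of freedom. It is independent of $X'Y$, and hence of the collection of all $\tilde\theta(p)$ and $T_p^*$.

## 3. Finite-sample results

This section prepares for Section 5. Let $\eta_n(p)$ be the mean of $\tilde\theta(p)$. The scaled bias of $\tilde\theta(p)$ is
$$
\delta_n^{(p)}=\sqrt n(\eta_n(p)-\theta)
=\begin{pmatrix}\Sigma_{n,p}Q_n[p:\neg p]\\-I_{P-p}\end{pmatrix}\sqrt n\,\theta[\neg p],
\tag{3.1}
$$
with $\delta_n^{(0)}=-\sqrt n\,\theta$ and $\delta_n^{(P)}=0$. For $p\ge1$, the mean of $\sqrt n\,\tilde\theta_p(p)$ is
$$
\nu_{n,p}=\sqrt n\,\theta_p+(\delta_n^{(p)})_p .
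$$

Write $\Delta_s(a,b)=\Pr(|M-a|<b)$, where $M\sim N(0,s^2)$ and $s\ge0$. This function is even in $a$, and we set it to zero for $a=\pm\infty$. Let $g_{n,p}$ be the $N(0,\sigma^2\Sigma_{n,p})$ density on $\mathbb R^p$. For $\mathcal O\le p\le P$, define
$$
\begin{aligned}
w_{n,p}&=\prod_{q=p+1}^P\Delta_{\sigma\xi_{n,q}}(\nu_{n,q},c_q\sigma\xi_{n,q}),\\
f_{n,p}(v)&=w_{n,p}\,g_{n,p}(v)\,\mathbf 1\{|v_p+\nu_{n,p}|\ge c_p\sigma\xi_{n,p}\}.
\end{aligned}
\tag{3.2}
$$
The indicator is one for $p=\mathcal O$. For $p=0$, we regard $\mathbb R^0$ as a single point of unit mass, with $g_{n,0}=1$ and $A[0]v=0$.

Let $\Phi_{n,p}$ be the $N(0,\sigma^2A[p]\Sigma_{n,p}A[p]')$ distribution, which is point mass at zero if $p=0$. For $p\ge1$, let $e_p$ be the last standard basis vector of $\mathbb R^p$, and put
$$
C_n^{(p)}=A[p]\Sigma_{n,p}e_p,\qquad
b_{n,p}=C_n^{(p)\prime}(A[p]\Sigma_{n,p}A[p]')^-,\qquad
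\zeta_{n,p}=\big(\xi_{n,p}^2-b_{n,p}C_n^{(p)}\big)^{1/2}.
$$
The superscript $-$ denotes any generalized inverse.

**Lemma 3.1.** *For $\mathcal O\le p\le P$ and every Borel set $B\subseteq\mathbb R^k$,*
$$
H^*_{n,p}(B)=\int_{\mathbb R^p}\mathbf 1\{A[p]v+A\delta_n^{(p)}\in B\}\,f_{n,p}(v)\,dv.
\tag{3.3}
$$
*The cdf of this measure is*
$$
H^*_{n,p}(t)=w_{n,p}\int_{z\le t-A\delta_n^{(p)}}
\big(1-\Delta_{\sigma\zeta_{n,p}}(\nu_{n,p}+b_{n,p}z,\,c_p\sigma\xi_{n,p})\big)\,\Phi_{n,p}(dz),
\tag{3.4}
$$
*where the integrand is one if $p=\mathcal O$.*

Summing (3.4) over $p$ gives $G^*_{n,\theta,\sigma}(t)$. By (2.1) and (F2), we obtain $G_{n,\theta,\sigma}(t)$ from this sum by replacing every $c_q$ with $sc_q$ and integrating over $s$ against the distribution of $S$. These are formulas (3.7) and (3.10) of [2].

## 4. An approximation result

The two selectors in (2.1) rarely disagree. To quantify this, set
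$$
\varepsilon_n=\sqrt{\frac{2}{n-P}}\;\sum_{q=\mathcal O+1}^Pc_q .
$$

**Lemma 4.1.** *For all $\theta\in\mathbb R^P$ and $\sigma>0$, we have $P_{n,\theta,\sigma}(\hat p\ne\hat p^*)\le\varepsilon_n$.*

Since $\varepsilon_n\to0$, the following consequence contains Theorem 4.2 and Lemma 4.1 of [2].

**Theorem 4.2.** *For every $n>P$,*
$$
\sup_{\theta\in\mathbb R^P,\ \sigma>0}\|G_{n,\theta,\sigma}-G^*_{n,\theta,\sigma}\|_{TV}\le\varepsilon_n.
\tag{4.1}
$$
*For $\mathcal O\le p\le P$, we also have*
$$
\sup_{\theta\in\mathbb R^P,\ \sigma>0}|\pi_{n,\theta,\sigma}(p)-\pi^*_{n,\theta,\sigma}(p)|\le\varepsilon_n,
\qquad
\sup_{\theta\in\mathbb R^P,\ \sigma>0}\|H_{n,p}-H^*_{n,p}\|_{TV}\le\varepsilon_n.
\tag{4.2}
$$

**Remark 4.3.** (i) The proof is unchanged if $x\mapsto\sqrt nA(x-\theta)$ is replaced by any measurable map, which may depend on $n$, $\theta$ and $\sigma$. This gives Corollary A.1 of [2]. The bound does not involve $X$ or $A$. It also gives uniform closeness when $P$ and the critical values vary with $n$, provided that $\varepsilon_n\to0$.

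(ii) The order $n^{-1/2}$ in (4.1) cannot be improved in general. Take $A=I_P$, $\theta=0$ and $B=\{t:0<|t_P|<c_P\sigma\xi_{n,P}\}$. Then $G^*_{n,0,\sigma}(B)=0$. With $\phi$ denoting the standard normal density,
$$
G_{n,0,\sigma}(B)=P_{n,0,\sigma}(c_PS\le|T_P^*|<c_P)\ge2c_P\phi(c_P)\,E\max\{1-S,0\}.
$$
Because $\sqrt n(1-S)$ converges in distribution to $N(0,1/2)$, the right-hand side is at least a positive multiple of $n^{-1/2}$ for large $n$.

## 5. Asymptotic results for the distributions and the selection probabilities

Assume now that $Q_n\to Q$, where $Q$ is positive definite. Consider parameters $\theta^{(n)}$ and $\sigma^{(n)}$ such that
$$
\sqrt n\,\theta^{(n)}\to\psi\in[-\infty,\infty]^P,\qquad \sigma^{(n)}\to\sigma\in(0,\infty).
\tag{5.1}
$$
Let $p_*$ be the largest $p>\mathcal O$ with $|\psi_p|=\infty$, or $p_*=\mathcal O$ if there is no such $p$.

From now on, quantities indexed by $n$ are evaluated at $(\theta^{(n)},\sigma^{(n)})$. For $p\ge p_*$, the index $\infty$ on a quantity defined in Section 3 means that $(Q_n,\sqrt n\,\theta^{(n)},\sigma^{(n)})$ is replaced by $(Q,\psi,\sigma)$. In particular,
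$$
\delta_\infty^{(p)}=\begin{pmatrix}Q[p:p]^{-1}Q[p:\neg p]\\-I_{P-p}\end{pmatrix}\psi[\neg p],
\qquad
\nu_{\infty,p}=\psi_p+(\delta_\infty^{(p)})_p .
$$
The vector $\delta_\infty^{(p)}$ is finite for $p\ge p_*$. The number $\nu_{\infty,p}$ is finite for $p>p_*$ and infinite for $p=p_*>\mathcal O$.

Finally, let $L_p$ be the column space of $A[p]$, with $L_0=\{0\}$. Let $d_{n,p}$ be the orthogonal projection of $\sqrt nA\theta^{(n)}$ onto $L_p^\perp$.

**Proposition 5.1.** *Under (5.1), both $G_{n,\theta^{(n)},\sigma^{(n)}}$ and $G^*_{n,\theta^{(n)},\sigma^{(n)}}$ converge weakly to the distribution with cdf*
$$
\begin{aligned}
&w_{\infty,p_*}\Phi_{\infty,p_*}(t-A\delta_\infty^{(p_*)})\\
&\quad+\sum_{p=p_*+1}^Pw_{\infty,p}\int_{z\le t-A\delta_\infty^{(p)}}
\big(1-\Delta_{\sigma\zeta_{\infty,p}}(\nu_{\infty,p}+b_{\infty,p}z,\,c_p\sigma\xi_{\infty,p})\big)\,\Phi_{\infty,p}(dz).
\end{aligned}
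\tag{5.2}
$$
*For either sequence, convergence holds in total variation if and only if $d_{n,p_*}$ is eventually constant in $n$.*

The proof treats the terms of (5.2) individually, and so also yields the following.

**Corollary 5.2.** *Assume (5.1). For $\mathcal O\le p<p_*$, the measures $H_{n,p}$ and $H^*_{n,p}$ tend to zero in total variation. For $p\ge p_*$, they converge weakly to the term with index $p$ in (5.2), and they converge in total variation if $d_{n,p}$ is eventually constant. The probabilities $\pi_{n,\theta^{(n)},\sigma^{(n)}}(p)$ and $\pi^*_{n,\theta^{(n)},\sigma^{(n)}}(p)$ both converge to*
$$
\begin{cases}
0&\text{if }p<p_*,\\
w_{\infty,p_*}&\text{if }p=p_*,\\
w_{\infty,p}\big(1-\Delta_{\sigma\xi_{\infty,p}}(\nu_{\infty,p},c_p\sigma\xi_{\infty,p})\big)&\text{if }p>p_*.
\end{cases}
\tag{5.3}
$$

**Remark 5.3.** The vector $d_{n,p}$ is also the projection of $\sqrt nA[\neg p]\theta^{(n)}[\neg p]$ onto $L_p^\perp$. It is therefore constant if that vector is constant, and it is zero if $A[p]$ has rank $k$. These are the two sufficient conditions for convergence in total variation given in [2]. The statements above thus contain Proposition 5.1, Corollary 5.3 and Proposition 5.4 of that paper.

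For local alternatives $\theta^{(n)}=\theta+\gamma/\sqrt n$, including the case $\gamma=0$, we have $\sqrt n\,\theta^{(n)}[\neg p_*]=\gamma[\neg p_*]$. The convergence then holds in total variation, which is Corollary 5.6 of [2].

## Appendix A: Proof for Section 3

*Proof of Lemma 3.1.* For $q\ge1$, write $\tilde\theta_q(q)=a_q'Y$ with $a_q=X[q](X[q]'X[q])^{-1}e_q$. The vector $a_q$ lies in the column space of $X[q]$. It is orthogonal to the columns of $X[q-1]$, because $X[q]'a_q=e_q$. Hence $a_{p+1},\dots,a_P$ are orthogonal to each other and to the columns of $X[p]$. It follows that $X[p]'Y,T^*_{p+1},\dots,T^*_P$ are independent.

The vector $Z=\sqrt n(\tilde\theta(p)-\eta_n(p))[p]$ is a function of $X[p]'Y$, has density $g_{n,p}$ by (F1), and satisfies
$$
\sqrt nA(\tilde\theta(p)-\theta)=A[p]Z+A\delta_n^{(p)}.
$$
The event $\{\hat p^*=p\}$ is the intersection of two events. The first is $\{|Z_p+\nu_{n,p}|\ge c_p\sigma\xi_{n,p}\}$, read as the sure event if $p=\mathcal O$. The second is $\{|T_q^*|<c_q\text{ for all }q>p\}$, which is independent of $Z$ and has probability $w_{n,p}$. This proves (3.3).

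For $p=\mathcal O$, formula (3.4) is immediate. For $p>\mathcal O$, the usual formula for Gaussian conditional distributions (Rao [8, Section 8a.2]) says that $Z_p$, given $A[p]Z=z$, is $N(b_{n,p}z,\sigma^2\zeta_{n,p}^2)$ for $\Phi_{n,p}$-almost every $z$. Conditioning the first event on $A[p]Z$ thus turns (3.3) into (3.4). $\square$

## Appendix B: Proofs for Section 4

*Proof of Lemma 4.1.* If $\hat p\ne\hat p^*$, then by (2.1) there is a $q>\mathcal O$ for which $|T_q^*|$ lies between $c_q$ and $c_qS$. By (F1), the density of $|T_q^*|$ is at most $2\phi(0)<1$. By (F2), $T_q^*$ is independent of $S$. Given $S$, it therefore has probability at most $c_q|S-1|$ of falling, in absolute value, between these two points. Hence
$$
P_{n,\theta,\sigma}(\hat p\ne\hat p^*)\le\sum_{q=\mathcal O+1}^Pc_q\,E|S-1|.
$$
Since $S\ge0$, and since $S^2$ has mean one and variance $2/(n-P)$,
$$
E|S-1|\le E|S^2-1|\le\sqrt{2/(n-P)}.\qquad\square
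$$

*Proof of Theorem 4.2.* On the event $\{\hat p=\hat p^*\}$, the pairs $(\hat p,\tilde\theta)$ and $(\hat p^*,\tilde\theta^*)$ are equal. For every Borel set $D\subseteq\{\mathcal O,\dots,P\}\times\mathbb R^P$, Lemma 4.1 therefore gives
$$
\big|P_{n,\theta,\sigma}((\hat p,\tilde\theta)\in D)-P_{n,\theta,\sigma}((\hat p^*,\tilde\theta^*)\in D)\big|
\le P_{n,\theta,\sigma}(\hat p\ne\hat p^*)\le\varepsilon_n.
$$
Each of $G_{n,\theta,\sigma}(B)$, $\pi_{n,\theta,\sigma}(p)$ and $H_{n,p}(B)$ is the probability that $(\hat p,\tilde\theta)$ lies in such a set $D$, and its starred version corresponds to the same $D$. As $\varepsilon_n$ does not depend on $D$, $\theta$ or $\sigma$, this proves (4.1) and (4.2). $\square$

## Appendix C: Proofs for Section 5

*Proof of Proposition 5.1 and Corollary 5.2.* By Theorem 4.2, only the starred quantities need to be considered. For $p\ge p_*$, (3.1) shows that $\delta_n^{(p)}\to\delta_\infty^{(p)}$ and, if $p\ge1$, that $\nu_{n,p}\to\nu_{\infty,p}$. Hence also $w_{n,p}\to w_{\infty,p}>0$.

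If $\mathcal O\le p<p_*$, the total mass of $H^*_{n,p}$ is at most $w_{n,p}$. This product tends to zero, because it contains the factor with $q=p_*$, and $|\nu_{n,p_*}|\to\infty$.

Now fix $p\ge p_*$, and define $H^*_{\infty,p}$ by (3.3) with $n=\infty$. For $p=p_*$, the indicator in $f_{\infty,p}$ is identically one, since either $p_*=\mathcal O$ or $|\nu_{\infty,p_*}|=\infty$. For $p>p_*$, the Gaussian conditioning that led from (3.3) to (3.4) applies unchanged. In both cases, the cdf of $H^*_{\infty,p}$ is the term with index $p$ in (5.2), and its total mass $\int f_{\infty,p}$ is given by (5.3).

Split the bias into its components in $L_p$ and $L_p^\perp$. Since $A\eta_n(p)\in L_p$, this gives
$$
A\delta_n^{(p)}=A[p]h_n-d_{n,p},\qquad h_n=A[p]^+A\delta_n^{(p)},
$$
where $A[p]^+$ is the Moore–Penrose inverse. Both $h_n$ and $d_{n,p}$ are fixed linear functions of $\delta_n^{(p)}$, so they converge to limits $h_\infty$ and $d_{\infty,p}$. A shift of the variable in (3.3) yields, for finite $n$ and for $n=\infty$,
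$$
H^*_{n,p}(B)=\int_{\mathbb R^p}\mathbf 1\{A[p]v-d_{n,p}\in B\}\,f_{n,p}(v-h_n)\,dv.
\tag{C.1}
$$

By (3.2), $f_{n,p}(v-h_n)\to f_{\infty,p}(v-h_\infty)$ for all $v$ outside at most two hyperplanes. These functions are bounded by $K\exp(-\|v\|^2/K)$ for some constant $K$, because $h_n$ is bounded and the covariance matrix of $g_{n,p}$ has a positive definite limit. By dominated convergence, they converge in $L^1(\mathbb R^p)$. (For $p=0$, this just says that $w_{n,0}\to w_{\infty,0}$.)

By (C.1), the total variation distance between $H^*_{n,p}$ and the translate of $H^*_{\infty,p}$ by $d_{\infty,p}-d_{n,p}$ therefore tends to zero. The translation vector tends to zero as well, so $H^*_{n,p}\to H^*_{\infty,p}$ weakly, and the total masses converge. If $d_{n,p}$ is eventually constant, the translation is eventually zero, and the convergence holds in total variation. This proves the corollary.

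Summing over $p$ gives weak convergence to (5.2). For $p\ge p_*$ we have $L_{p_*}\subseteq L_p$, so $d_{n,p}$ is the projection of $d_{n,p_*}$ onto $L_p^\perp$. If $d_{n,p_*}$ is eventually constant, then so is each such $d_{n,p}$, and the sum converges in total variation.

For the converse, let $B=L_{p_*}-d_{\infty,p_*}$. By (C.1), the limit distribution gives $B$ mass at least $w_{\infty,p_*}>0$. On the other hand, for each $p$,
$$
\sqrt nA(\tilde\theta(p)-\theta^{(n)})\in B
\quad\Longleftrightarrow\quad
\sqrt nA\tilde\theta(p)\in L_{p_*}+d_{n,p_*}-d_{\infty,p_*}.
$$
If $d_{n,p_*}\ne d_{\infty,p_*}$, the affine space on the right misses the origin. Its preimage under $A[p]$ is then empty or a proper affine subspace of $\mathbb R^p$, so the event has probability zero by (F1). Thus $G^*_{n,\theta^{(n)},\sigma^{(n)}}(B)=0$ for every such $n$. Convergence in total variation therefore forces $d_{n,p_*}=d_{\infty,p_*}$ for all large $n$. $\square$
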